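\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Tc{\mathcal{T}}
\def\Id{\mathrm{Id}}
\def\eps{\varepsilon}
\def\dd{\,\mathrm{d}}
\def\<{\langle}
\def\>{\rangle}

\title[The cycle skipping constant of lifted $L^1$ transport]{The sharp cycle skipping constant of L1 optimal transport for time shifts of lifted signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Signed data can be compared by lifting them into a cone of a Euclidean space and solving a vector valued $L^1$ optimal transport problem with the Frobenius norm. Todeschi, M\'etivier and Mirebeau proposed this construction to obtain a misfit which grows with time shifts. We determine exactly how far it can achieve this goal. For every continuous lift vanishing at zero, and data depending on at least two variables, we compute the largest factor by which the balanced misfit of a shift can exceed that of a larger shift. This factor is an explicit function of the aperture of the smallest circular cone containing the lift. For Pauli's lift it equals $\sqrt{32/27}\approx1.089$, which is the least possible value for lifts generating a self-dual cone of dimension at least two. For a single trace the answer is different: the lift $(v,\kappa|v|)$ always gives a monotone balanced misfit if and only if $\kappa\ge1/\sqrt3$. In two or more variables we also show that penalizing the mass imbalance, in total variation or quadratically, never improves the factor. In the former case we determine it up to an additive error $1/2$, for every value of the penalization parameter.
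\end{abstract}

\maketitle

\section{Introduction}

In Full Waveform Inversion (FWI), an error in the velocity model mainly delays or advances the recorded waves. A misfit function is therefore commonly tested by comparing a signal with its own time shifts. Secondary minima of the resulting curve are the basic form of cycle skipping, and optimal transport was introduced in the field in order to remove them (see the review \cite{review}). Here we carry out this test on all signals at once, for the vector valued misfits of Todeschi, M\'etivier and Mirebeau \cite{TMM}.

\subsection{Optimal transport of lifted signals}

Let $V$ be a finite dimensional Euclidean space. The $L^1$ transport distance between two compactly supported $V$-valued measures on $\R^d$ with the same total mass is $\|\nu-\mu\|$, where
\begin{equation}\label{eq:dual}
\|\eta\|\coloneqq\sup\left\{\int\<\phi,\mathrm d\eta\>\,,\ \phi:\R^d\to V\text{ Lipschitz},\ |\nabla\phi|\le1\text{ a.e.}\right\}
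\end{equation}
and $|\nabla\phi|$ is the Frobenius norm. This is the balanced model of \cite{TMM}. Related distances appear in \cite{CGNT,RCLO,Ciosmak}.

We call \emph{lift} a continuous map $L:\R^m\to V$ with $L(0)=0$ and $L\not\equiv0$. It turns a signal $v:\R^d\to\R^m$ into the measure with density $L(v)$. The main example in \cite{TMM} is Pauli's lift, which up to a similarity of $V$ is $L(v)=(v,|v|)$, with values in the self-dual Lorentz cone.

The first coordinate of $\R^d$ is time, with unit vector $e$, and the others locate the receiver. Thus $d=1$ corresponds to a single trace and $d\ge2$ to a seismogram. Let $\mu_t$ be the translate of $\mu$ by $te$, and set $F_\mu(t)\coloneqq\|\mu_t-\mu\|$. We define the \emph{cycle skipping constant} of the lift as
\begin{equation}\label{eq:Gamma}
\Gamma_d(L)\coloneqq\sup\left\{\frac{F_\mu(s)}{F_\mu(t)}\,,\ 0<s\le t,\ \mu=L(v)\not\equiv0,\ v\in C_c^\infty(\R^d;\R^m)\right\}.
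\end{equation}
It equals one exactly when all the curves $F_\mu$ are non-decreasing. In general, it is the worst relative height of the barrier separating a wrong shift from the correct one.

\subsection{Sensitivity to shifts in inverse problems}

For probability measures, the squared $2$-Wasserstein distance is convex with respect to translations and dilations \cite{EF,EFY,EY}. Signed data must first be transformed, and the transformation may destroy this property; see \cite{EY} and the recent work \cite{HM}. The Kantorovich--Rubinstein norm applies directly to signed data \cite{MBMOV}. For a Ricker wavelet its central valley is wider than that of least squares, but the curve is not convex \cite{MPL}, and it can saturate for signals with zero mean \cite[Example 3.7]{TMM}.

The lift of \cite{TMM} is designed to remove this saturation. The choice of a self-dual cone is motivated there by an exact solution for two Dirac masses, and an increasing misfit is observed numerically for one two-component trace \cite[Section 5.3]{TMM}. The design of better lifts is left as a direction for further work. We are not aware of an earlier determination of \eqref{eq:Gamma} for Pauli's lift or for general lifts.

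\subsection{Contribution and structure of the paper}

Let $\theta$ be the half-aperture of the smallest circular cone containing the range of $L$, with $\theta=\pi/2$ if no pointed circular cone does. Our main result (Theorem \ref{thm:sharp}) is that for every lift and every $d\ge2$ one has $\Gamma_d(L)=\gamma(\theta)$, where
\begin{equation}\label{eq:gamma}
\gamma(\theta)\coloneqq\sqrt{\frac{(1+2r)^3}{4r(1+r)^3}}\,,\qquad r>0,\quad 2r^2+r\tan^2\theta=1,
\end{equation}
and $\gamma(\pi/2)\coloneqq+\infty$. For Pauli's lift $r=1/2$ and $\gamma=\sqrt{32/27}$. However oscillatory the seismogram, reducing a time shift never increases the balanced misfit by more than $8.87\%$, and there are smooth seismograms for which it increases it by more than $8.86\%$.

The upper bound also holds for mass preserving, non-negative delays which vary with the time and the receiver (Theorem \ref{thm:upper}). It is obtained by reusing the optimal flow of the larger shift, with different weights on its axial and transverse components. The matching example is a dipping plane wave sampled on a sparse set of traces. It combines two known ideas: laminates, as used in the calculus of variations \cite{Muller}, and the fact that superposing flows of different materials saves cost \cite{MM,LSW}.

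The notation is fixed in Section \ref{sec:notation}. Section \ref{sec:main} contains the main result and its consequences for the two unbalanced models of \cite{TMM}. Section \ref{sec:1d} treats a single trace, for which the balanced misfit stays monotone beyond self-duality, up to the half-aperture $\pi/3$. In Section \ref{sec:fwi} we apply the results to the choice of the lift and of the penalization parameter.

\section{Notations}\label{sec:notation}

Euclidean and Frobenius norms are denoted by $|\cdot|$, and $|\mu|$ is the total variation measure of $\mu$. All measures are finite and compactly supported. A potential satisfying the constraints of \eqref{eq:dual} is called \emph{admissible}. Admissible potentials are $1$-Lipschitz and, by mollification, it is enough to consider smooth ones.

If $\phi$ is admissible and $\pi$ is $1$-Lipschitz, then $\phi\circ\pi$ is admissible, by the chain rule and approximation. Taking for $\pi$ a projection shows two things. First, $\|\eta\|$ does not change if $\R^d$ is embedded in a larger Euclidean space. Second, it can be computed on any convex body $\Omega$ containing the support of $\eta$, which is the setting of \cite{TMM}. For $\eta$ of zero total mass, \cite[Theorem 3.2]{TMM} gives the Beckmann formulation
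\begin{equation}\label{eq:flow}
\|\eta\|=\min\left\{\int\mathrm d|\sigma|\,,\ \int\<\nabla\phi,\mathrm d\sigma\>=\int\<\phi,\mathrm d\eta\>\ \text{ for all }\phi\in C^1\right\},
\end{equation}
where $\sigma$ is a measure on $\Omega$ valued in $V\otimes\R^d$.

For a bounded Borel function $t:\R^d\to\R_+$, we denote by $\mu_t$ the image of $\mu$ under $x\mapsto x+t(x)e$. Since potentials are $1$-Lipschitz,
\begin{equation}\label{eq:lip}
\|\mu_t-\mu_s\|\le\int|t-s|\dd|\mu|.
\end{equation}
Shifts are constant unless stated otherwise. Linear potentials then give $F_\mu(t)\ge t|\mu(\R^d)|$. Moreover $F_\mu(t)>0$ if $t>0$ and $\mu\ne0$, because $\mu$ cannot be periodic.

Given a lift $L$, let $S$ be the closure of $\{L(v)/|L(v)|,\ L(v)\neq0\}$, and define $\theta\in[0,\pi/2]$ by $\cos\theta=\operatorname{dist}(0,\operatorname{conv}S)$. We write the point of $\operatorname{conv}S$ closest to the origin as
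\begin{equation}\label{eq:contact}
\sum_{i=1}^Np_iw_i=(\cos\theta)\,u,\qquad w_i\in S,\quad p_i>0,\quad\sum_ip_i=1,\quad|u|=1.
\end{equation}
If $\theta<\pi/2$, the characterization of the projection onto a convex set shows that $S$ is contained in the circular cone
\[
C_\theta\coloneqq\{y\in V,\ \<y,u\>\ge|y|\cos\theta\}.
\]
By \eqref{eq:contact}, it follows that $\<w_i,u\>=\cos\theta$ for all $i$, and that no narrower circular cone contains $S$. Thus $\theta$ is the angle of the introduction.

We split $y\in V$ as $y=y^uu+y^\perp$ with $y^u=\<y,u\>$. Likewise a matrix $\Sigma\in V\otimes\R^d$ is split as $\Sigma=u\otimes\Sigma^u+\Sigma^\perp$, and the same notation is used for measures. The next lemma allows us to use atomic examples.

\begin{lemma}\label{lem:atomic}
Let $\mu=\sum_jc_j\omega_j\delta_{x_j}$ be a non-empty finite sum, with $c_j>0$, $\omega_j\in S$ and distinct points $x_j$. Then $F_\mu(s)/F_\mu(t)\le\Gamma_d(L)$ for $0<s\le t$.
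\end{lemma}

\begin{proof}
Fix $\eps'>0$, and choose $\bar v_j$ such that the direction of $L(\bar v_j)\ne0$ is within $\eps'$ of $\omega_j$. Let $\chi$ be smooth, valued in $[0,1]$ and supported in the unit ball. If $\chi$ is close enough in $L^1$ to the indicator function of this ball, then $b_j\coloneqq\int L(\chi\bar v_j)\dd x$ is non-zero and its direction is within $2\eps'$ of $\omega_j$. Define $R_j>0$ by $R_j^d|b_j|=c_j$, and set
\[
v(x)=\sum_j\chi\Big(\frac{x-x_j}{\eps R_j}\Big)\bar v_j.
\]
For small $\eps$, the measure $\eps^{-d}L(v)$ is carried by disjoint balls $B(x_j,\eps R_j)$, gives them the masses $c_jb_j/|b_j|$, and has total variation independent of $\eps$. For admissible $\phi$, the test function $\phi(\cdot+te)-\phi$ is $2$-Lipschitz and bounded by $t$. Hence $\eps^{-d}F_{L(v)}(t)$ tends to $F_\mu(t)$ when $\eps\to0$ and then $\eps'\to0$. The same holds for the shift $s$.
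\end{proof}

\section{The cycle skipping constant of seismograms}\label{sec:main}

For $\theta<\pi/2$ we set $\tau=\tan\theta$, we take $r\in(0,1/\sqrt2]$ as in \eqref{eq:gamma}, and we define
\[
\alpha=\frac{1+2r}{2(1+r)},\qquad\beta=\sqrt{r^2+\tau^2},\qquad P=1+r-r^2.
\]
Substituting $\tau^2=(1-2r^2)/r$ gives the identities
\begin{gather}
1+\tau^2=\frac{(1-r)(1+2r)}{r}=2\alpha(r+\tau^2),\qquad\gamma(\theta)^2=\alpha^2\,\frac{1+\tau^2}{1-r^2},\label{eq:id1}\\
\beta^2=\frac{(1-r)P}{r},\qquad P+\tau^2=\frac{(1-r)(1+r)^2}{r},\qquad P+r^2\tau^2=(1+2r)(1-r^2).\label{eq:id2}
\end{gather}
The derivative of $\log\gamma^2$ with respect to $r$ is $-(1+2r^2)/(r(1+r)(1+2r))$, and $r$ decreases with $\theta$. Therefore $\gamma$ increases strictly from $\gamma(0)=1$ to $+\infty$.

\subsection{Balanced case}

We begin with the upper bound, which is valid in every dimension.

\begin{theorem}\label{thm:upper}
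Let $\theta<\pi/2$, let $\mu$ be a measure on $\R^d$ valued in $C_\theta$, and let $0\le s\le t$ be bounded Borel functions on $\R^d$. Then
\[
\|\mu_s-\mu\|\le\gamma(\theta)\,\|\mu_t-\mu\|.
\]
\end{theorem}

\begin{proof}
Consider the linear map $Ay=\alpha(ry^uu+y^\perp)$ on $V$. Let $a=u+\tau z$, with $z$ a unit vector orthogonal to $u$. By \eqref{eq:id1} we have $2\<Aa,a\>=|a|^2$, and therefore
\begin{equation}\label{eq:isosceles}
|Aa|=|(\Id-A)a|=\alpha\beta,\qquad\<(\Id-A)a,a\>=\frac{1+\tau^2}{2}.
\end{equation}
For fixed $y^u$, both $|Ay|$ and $|(\Id-A)y|$ increase with $|y^\perp|$. Hence both are at most $\alpha\beta y^u$ for $y\in C_\theta$, and
\begin{equation}\label{eq:cone}
|A\mu|\le\alpha\beta\mu^u,\qquad|(\Id-A)\mu|\le\alpha\beta\mu^u.
\end{equation}
Next, any matrix $\Sigma$ satisfies $|\Sigma|^2=\alpha^{-2}|A\Sigma|^2+(1-r^2)|\Sigma^u|^2$. The Cauchy--Schwarz inequality and \eqref{eq:id1} give
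\begin{equation}\label{eq:CS}
|A\Sigma|+\alpha\beta|\Sigma^u|\le\alpha\Big(1+\frac{\beta^2}{1-r^2}\Big)^{1/2}|\Sigma|=\gamma(\theta)|\Sigma|.
\end{equation}

We now move the part $(\Id-A)\mu$ directly by $s$, whereas the part $A\mu$ is moved by $t$ and then brought back:
\begin{equation}\label{eq:split}
\mu_s-\mu=A(\mu_t-\mu)+(\Id-A)(\mu_s-\mu)-A(\mu_t-\mu_s).
\end{equation}
By \eqref{eq:lip} and \eqref{eq:cone}, the norms of the last two terms add up to at most
\[
\alpha\beta\int s\dd\mu^u+\alpha\beta\int(t-s)\dd\mu^u=\alpha\beta\int t\dd\mu^u.
\]
Let $\sigma$ be optimal in \eqref{eq:flow} for $\mu_t-\mu$. Then $A\sigma$ is a flow for the first term of \eqref{eq:split}. Testing the constraint on $\sigma$ with $\phi(x)=x_1u$ gives $\int t\dd\mu^u=\int e\cdot\mathrm d\sigma^u\le\int\mathrm d|\sigma^u|$. We conclude by applying \eqref{eq:CS} to the density $\mathrm d\sigma/\mathrm d|\sigma|$:
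\[
\|\mu_s-\mu\|\le\int\mathrm d|A\sigma|+\alpha\beta\int\mathrm d|\sigma^u|\le\gamma(\theta)\int\mathrm d|\sigma|.\qedhere
\]
\end{proof}

The following elementary example settles the case $\theta=\pi/2$, and will be used again for the unbalanced problem.

\begin{example}[Parallel trains of pulses]\label{ex:comb}
Let $d=2$, $\ell>0$ and $h=\ell/K$ for an integer $K$. With the notation of \eqref{eq:contact}, set
\[
\mu=\sum_{i=1}^N\sum_{l=0}^{K-1}p_iw_i\,\delta_{(lh,ih)}.
\]
In $\mu_h-\mu$ only the ends of the trains survive. Thus every admissible $\phi$ satisfies
\begin{equation}\label{eq:comb}
\int\<\phi,\mathrm d(\mu_h-\mu)\>\le\cos\theta\,|\phi(\ell e)-\phi(0)|+2Nh.
\end{equation}
On the other hand, the potential $-\sum_{i,l}w_i\,(h/2-|x-(lh,ih)|)_+$ is admissible, is bounded by $h/2$, and vanishes on the support of $\mu_{h/2}$. It gives $F_\mu(h/2)\ge\ell/2$. Letting $K\to\infty$ and using Lemma \ref{lem:atomic}, we obtain $\Gamma_2(L)\ge1/(2\cos\theta)$.
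\end{example}

This bound gives no information when $\theta\le\pi/3$, and in particular for Pauli's lift. To reach $\gamma(\theta)$, all the inequalities in the proof of Theorem \ref{thm:upper} have to be saturated simultaneously.

\begin{theorem}\label{thm:sharp}
For every lift $L$ and every $d\ge2$, it holds $\Gamma_d(L)=\gamma(\theta)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, only the lower bound remains. By Lemma \ref{lem:atomic} it suffices to exhibit atomic measures, and we may place them in $\R^2\subset\R^d$. The case $\theta=0$ is trivial and the case $\theta=\pi/2$ follows from Example \ref{ex:comb}, so we assume $0<\theta<\pi/2$. Below, the constants in $O(\cdot)$ depend only on $\theta$ and $N$.

\smallskip
\emph{Step 1: the measure.} In \eqref{eq:contact} we have $w_i=\cos\theta\,(u+\tau z_i)$, where the $z_i$ are unit vectors orthogonal to $u$ and $\sum_ip_iz_i=0$. Let $f:\R\to V$ be the $1$-periodic, right-continuous step function which takes on $[0,1)$ the values $z_1,\dots,z_N$, on consecutive intervals of lengths $p_1,\dots,p_N$. Its primitive $G(\xi)=\int_0^\xi f$ vanishes on $\Z$ and satisfies $|G|\le1$.

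Since $P>r^2$, we can define a slope $k>0$ and a shear $X$ by
\[
1+k^2=P/r^2,\qquad X(\xi,y)=(\xi-ky,y).
\]
For an integer $M\ge3$, set $J=M^2$, $K=M^4$ and
\begin{equation}\label{eq:extremal}
\mu=\frac1J\sum_{j=0}^{J-1}\sum_{l=0}^{K-1}\big(u+\tau f(Ml/K)\big)\,\delta_{X(l/K,\,j/J)}.
\end{equation}
This is a plane wave with $M$ periods, recorded on $J$ traces with $K$ pulses each, and it has the form required in Lemma \ref{lem:atomic}. We call a cell $[l/K,(l+1)/K)$, $0\le l<K$, \emph{regular} if $f(M\cdot)$ is constant on it. At most $NM$ cells are not regular.

\smallskip
\emph{Step 2: the shift by a whole cell.} We claim that
\begin{equation}\label{eq:cheap}
F_\mu(1/K)\le E+O(1/M),\qquad E\coloneqq\Big(1+\frac{\tau^2}{1+k^2}\Big)^{1/2}.
\end{equation}
Let $\phi$ be smooth and admissible, let $\Phi=\phi\circ X$, and set
\[
H(y)=\int_0^1\<\partial_\xi\Phi(\xi,y),u+\tau f(M\xi)\>\dd\xi.
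\]
We have $\partial_\xi\Phi=(\partial_1\phi)\circ X$, so that $|\partial_\xi\Phi|\le1$. Writing the increment of $\Phi$ over each cell as an integral, we find
\[
\int\<\phi,\mathrm d(\mu_{1/K}-\mu)\>=\frac1J\sum_{j=0}^{J-1}H(j/J)+O(M/K),
\]
where the error comes from the cells which are not regular. Since $f$ is a step function, $H(y)$ is a sum of $O(M)$ terms $\<\Phi(\xi_n,y),b_n\>$, with $\xi_n,b_n$ independent of $y$ and $|b_n|=O(1)$. Hence $H$ is $O(M)$-Lipschitz, and the Riemann sum equals $\int_0^1H+O(M/J)$.

We now use the identity $(1+k^2)e=(1,k)-k(-k,1)$, and the fact that $\partial_y\Phi$ is the derivative of $\phi$ along $(-k,1)$. This gives
\begin{align*}
\int_0^1H={}&\int_0^1\!\!\int_0^1\Big\<(\nabla\phi)\circ X,\ u\otimes e+\frac{\tau}{1+k^2}f(M\xi)\otimes(1,k)\Big\>\dd\xi\dd y\\
&-\frac{\tau k}{1+k^2}\int_0^1\<\Phi(\xi,1)-\Phi(\xi,0),f(M\xi)\>\dd\xi.
\end{align*}
The matrix paired with $\nabla\phi$ has norm $E$, because $f\perp u$. The last integral is at most $2/M$ in absolute value, by an integration by parts with the primitive $G(M\xi)/M$. This proves \eqref{eq:cheap}.

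\smallskip
\emph{Step 3: the shift by a fraction of a cell.} Let $\bar s=2\alpha^2$, which belongs to $(1/2,1)$ since $0<r<1/\sqrt2$. We claim that
\begin{equation}\label{eq:expensive}
F_\mu(\bar s/K)\ge\frac{\alpha(1+\tau^2)}{\beta}-O(1/M).
\end{equation}
For a unit vector $z\perp u$ and $a=u+\tau z$, define
\[
g_+(z)=\frac{(\Id-A)a}{\alpha\beta},\qquad g_-(z)=-\frac{Aa}{\alpha\beta}.
\]
These are unit vectors by \eqref{eq:isosceles}. Since $2\alpha-r=P/(1+r)$ and $2\alpha-1=r/(1+r)$,
\begin{equation}\label{eq:average}
\bar s\,g_+(z)+(1-\bar s)\,g_-(z)=\frac{\bar sa-Aa}{\alpha\beta}=\frac{Pu+r\tau z}{(1+r)\beta}.
\end{equation}
Consider the potential
\[
\phi(x)=\frac{1}{(1+r)\beta}\Big(Px_1u+\frac{r\tau}{M}\,G\big(M(x_1+kx_2)\big)\Big).
\]
It is admissible, because by \eqref{eq:id2}, almost everywhere,
\[
|\nabla\phi|^2=\frac{P^2+r^2\tau^2(1+k^2)}{(1+r)^2\beta^2}=\frac{P(P+\tau^2)}{(1+r)^2\beta^2}=1.
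\]

We modify $\phi$ along each trace $x_2=j/J$, $0\le j<J$, on which the cells are placed by means of $X$. On a regular cell where $f(M\cdot)=z$, the slope of $\phi(\cdot,j/J)$ is the vector \eqref{eq:average}. There is thus a continuous function $h_j:\R\to V$ with the following properties. It vanishes outside the regular cells and at their endpoints. On each regular cell, $\phi(\cdot,j/J)+h_j$ has slope $g_+(z)$ on the first fraction $\bar s$ of the cell and slope $g_-(z)$ on the remainder. In particular $\phi(\cdot,j/J)+h_j$ is $1$-Lipschitz and $|h_j|\le2/K$.

It remains to extend this modification to the plane. Let $\eps=M^{-3}$. Let $\pi:\R\to\R$ be continuous, equal to $j/J$ on $[j/J-\eps,j/J+\eps]$ for every $j\in\Z$, and affine in between. Its Lipschitz constant is $(1-2/M)^{-1}$. Set
\[
\psi(x)=\phi(x_1,\pi(x_2))+\sum_{j=0}^{J-1}\Big(1-\frac{|x_2-j/J|}{\eps}\Big)_+h_j(x_1).
\]
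Outside the strips $|x_2-j/J|\le\eps$, $0\le j<J$, we have $|\nabla\psi|\le(1-2/M)^{-1}$. Inside a strip, $\psi(\cdot,x_2)$ is a convex combination of two $1$-Lipschitz functions, so $|\partial_1\psi|\le1$. There $\pi$ is constant, so $|\partial_2\psi|\le2/(K\eps)=2/M$. Consequently $(1-2/M)\psi$ is admissible.

By \eqref{eq:isosceles}, each atom at the left end of a regular cell contributes to $\int\<\psi,\mathrm d(\mu_{\bar s/K}-\mu)\>$ the amount
\[
\frac{\bar s}{JK}\<g_+(z),u+\tau z\>=\frac1{JK}\,\frac{\alpha(1+\tau^2)}{\beta}.
\]
The other atoms form a proportion $O(M/K)$ of the total, and each contributes $O(1/(JK))$. This proves \eqref{eq:expensive}.

\smallskip
\emph{Step 4: conclusion.} We have $E^2=(P+r^2\tau^2)/P$, so \eqref{eq:id1} and \eqref{eq:id2} yield $\beta^2E^2=(1+\tau^2)(1-r^2)$. Dividing \eqref{eq:expensive} by \eqref{eq:cheap} and letting $M\to\infty$,
\[
\Gamma_d(L)\ge\frac{\alpha(1+\tau^2)}{\beta E}=\alpha\Big(\frac{1+\tau^2}{1-r^2}\Big)^{1/2}=\gamma(\theta).\qedhere
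\]
\end{proof}

\begin{example}[Pauli's lift]
Here $\tau=1$ and $r=1/2$. The map $A$ multiplies the axial component by $1/3$ and the transverse one by $2/3$. We can take $N=2$ and $z_2=-z_1$, so that \eqref{eq:extremal} samples a linearly polarized square wave with zero mean and slope $k=2$. The two shifts are in the ratio $\bar s=8/9$. By \eqref{eq:cheap}, \eqref{eq:expensive} and Theorem \ref{thm:upper}, as $M\to\infty$,
\[
F_\mu\Big(\frac{8}{9K}\Big)\to\frac{8}{3\sqrt5}\approx1.193,\qquad F_\mu\Big(\frac1K\Big)\to\sqrt{\frac65}\approx1.095.
\]
\end{example}

\begin{remark}[Depth of the local minima]
If $\theta<\pi/2$ and $\mu=L(v)\not\equiv0$, then $F_\mu$ is continuous and tends to infinity. Whenever $F_\mu(s)>F_\mu(t)$ with $s<t$, its minimum over $[s,\infty)$ is therefore attained at a local minimizer $t_*>s$ with $F_\mu(t_*)\le F_\mu(t)$. Hence, for $d\ge2$ and $0<\theta<\pi/2$, the number $\gamma(\theta)$ is also the supremum of $\max_{[0,t_*]}F_\mu/F_\mu(t_*)$ over all smooth signals and all local minimizers $t_*>0$.
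\end{remark}

\begin{remark}[Operator norm]
If the constraint in \eqref{eq:dual} is imposed in the operator norm, flows are measured in the nuclear norm \cite{Ciosmak}. Inequality \eqref{eq:CS} remains true for this norm, as one sees by applying it to each term of a singular value decomposition. Theorem \ref{thm:upper} thus holds for this variant too. Step 2 above uses the Frobenius norm, and we do not know the sharp constant for the variant.
\end{remark}

\subsection{Unbalanced case}

Let $d\ge2$ and $\Omega=[0,T]\times\Omega'$, where $T$ is the recording time and $\Omega'\subset\R^{d-1}$ is a convex body. For $\lambda>0$, the two unbalanced misfits of \cite{TMM} are, in dual form,
\begin{align*}
\Tc_{1,1}^\lambda(\mu,\nu)&=\sup\Big\{\int_\Omega\<\phi,\mathrm d(\nu-\mu)\>\,,\ \phi\text{ admissible},\ |\phi|\le\lambda\Big\},\\
\Tc_{1,2}^\lambda(\mu,\nu)&=\sup\Big\{\int_\Omega\<\phi,\mathrm d(\nu-\mu)\>-\frac1{2\lambda}\int_\Omega|\phi|^2,\ \phi\text{ admissible}\Big\}.
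\end{align*}
The first one is a norm of $\nu-\mu$ and extends the distance of \cite{PR}. By \cite[(3.6) and Theorem 3.5]{TMM}, it is the minimum of $\int\mathrm d|\sigma|+\lambda\int\mathrm d|\zeta|$ over the measures $\sigma,\zeta$ on $\Omega$ such that
\begin{equation}\label{eq:unbalflow}
\int\<\phi,\mathrm d(\nu-\mu)\>=\int\<\nabla\phi,\mathrm d\sigma\>+\int\<\phi,\mathrm d\zeta\>\quad\text{for all }\phi\in C^1.
\end{equation}
We define $\Gamma^\lambda_{1,q}(L)$ as in \eqref{eq:Gamma}, with $\Tc_{1,q}^\lambda(\mu,\mu_t)$ in place of $F_\mu(t)$, and with $v$ and $v(\cdot-te)$ supported in $\Omega$.

\begin{theorem}\label{thm:unbal}
Let $d\ge2$ and let $L$ be a lift with $\theta<\pi/2$.
\begin{enumerate}
\item[(i)] For every $\lambda>0$ and $q\in\{1,2\}$, $\Gamma_{1,q}^\lambda(L)\ge\gamma(\theta)$.
\item[(ii)] If $\lambda\ge T/2$, then $\Gamma_{1,1}^\lambda(L)=\gamma(\theta)$, whatever the size of $\Omega'$.
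\item[(iii)] If $\lambda\le T/2$, then
\[
\frac{T}{4\lambda\cos\theta}\le\Gamma_{1,1}^\lambda(L)\le\frac{T}{4\lambda\cos\theta}+\frac12.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix $v,s,t$ as in \eqref{eq:Gamma} and an interior point $\bar x$ of $\Omega$. We consider the signal $v((\cdot-\bar x)/\eps)$ with the shifts $\eps s$ and $\eps t$. Let $\eta$ be $\mu_s-\mu$ or $\mu_t-\mu$, and let $B(0,R)$ contain its support. It suffices to show that the corresponding rescaled misfit, divided by $\eps^{d+1}$, tends to $\|\eta\|$. By scaling it is at most $\|\eta\|$.

Conversely, take an admissible $\phi$, normalized by $\phi(0)=0$. Composing it with the $1$-Lipschitz map $x\mapsto\min\{1,(2R/|x|-1)_+\}\,x$ makes it compactly supported without changing it on $B(0,R)$. The potential $\eps\phi((\cdot-\bar x)/\eps)$ is then admissible and bounded by $\lambda$ for small $\eps$. Its squared $L^2$ norm is $O(\eps^{d+2})$, and the linear term equals $\eps^{d+1}\int\<\phi,\mathrm d\eta\>$. This proves (i).

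For the upper bounds, let $(\sigma,\zeta)$ be optimal for $\Tc_{1,1}^\lambda(\mu,\mu_t)$. Testing \eqref{eq:unbalflow} with $(x_1-T/2)u$ gives
\begin{equation}\label{eq:moment}
\int t\dd\mu^u\le\int\mathrm d|\sigma^u|+\frac T2\int\mathrm d|\zeta^u|.
\end{equation}
Estimate \eqref{eq:lip} also holds for the smaller norm $\Tc_{1,1}^\lambda$. If $\lambda\ge T/2$, then \eqref{eq:cone}, \eqref{eq:split} and \eqref{eq:moment} give
\[
\Tc_{1,1}^\lambda(\mu,\mu_s)\le\int\mathrm d\big(|A\sigma|+\alpha\beta|\sigma^u|\big)+\lambda\int\mathrm d\big(|A\zeta|+\alpha\beta|\zeta^u|\big).
\]
Inequality \eqref{eq:CS} applies to vectors as well as to matrices, and (ii) follows. If $\lambda\le T/2$, we use \eqref{eq:split} with $\Id/2$ in place of $A$. Since $\cos\theta\,|\mu|\le\mu^u$, we get from \eqref{eq:moment}
\[
\Tc_{1,1}^\lambda(\mu,\mu_s)\le\frac12\Tc_{1,1}^\lambda(\mu,\mu_t)+\frac1{2\cos\theta}\int t\dd\mu^u\le\Big(\frac12+\frac{T}{4\lambda\cos\theta}\Big)\Tc_{1,1}^\lambda(\mu,\mu_t).
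\]

Finally, take Example \ref{ex:comb} with $\ell<T$ and $K$ large, translated into the interior of $\Omega$. By \eqref{eq:comb} we have $\Tc_{1,1}^\lambda(\mu,\mu_h)\le2\lambda\cos\theta+2Nh$, whereas $\Tc_{1,1}^\lambda(\mu,\mu_{h/2})\ge\ell/2$ as soon as $h\le2\lambda$. The proof of Lemma \ref{lem:atomic} applies unchanged to $\Tc_{1,1}^\lambda$. Letting $K\to\infty$ and then $\ell\to T$ gives the lower bound in (iii).
\end{proof}

\begin{remark}[Quadratic penalization]
If $L$ is positively homogeneous, as Pauli's lift is, then $\Gamma_{1,2}^\lambda(L)=\infty$ because of signals of small amplitude. Indeed, for square integrable densities, the substitution $\phi=\eps\psi$ shows that $\eps^{-2}\Tc_{1,2}^\lambda(\eps\mu,\eps\nu)\to\frac\lambda2\int|\nu-\mu|^2$ as $\eps\to0$. Take $K$ identical pulses with period $h$ and duration less than $h/2$. The least squares misfit of the shift $h/2$ is then $K$ times that of the shift $h$.
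\end{remark}

\section{The case of a single trace}\label{sec:1d}

In dimension one the flow in \eqref{eq:flow} is determined by its divergence, and $F_\mu(t)=\int_\R|\mu((x-t,x])|\dd x$. We bound the slope of this function using the classical representation of the Euclidean distance as an integral of cut metrics \cite{DL}.

\begin{theorem}\label{thm:1d}
For every compactly supported $V$-valued measure $\mu$ on $\R$ and all constants $0\le s\le t$,
\begin{equation}\label{eq:slope}
F_\mu(t)-F_\mu(s)\ge(t-s)\big(2|\mu(\R)|-|\mu|(\R)\big).
\end{equation}
Every lift with $\theta<\pi/2$ satisfies $\Gamma_1(L)\le\max\{1,1/(2\cos\theta)\}$, with equality if $S$ contains two vectors forming the angle $2\theta$.
\end{theorem}

\begin{proof}
Let $(Q_l)_{l\in\Z}$ be a sequence in $V$ which is constant near $-\infty$ and near $+\infty$. We claim that, for every integer $j\ge0$,
\begin{equation}\label{eq:cut}
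\sum_l\big(|Q_l-Q_{l-j-1}|+|Q_l-Q_{l-1}|-|Q_{l-1}-Q_{l-j-1}|\big)\ge2|Q_{+\infty}-Q_{-\infty}|.
\end{equation}
All the terms are non-negative by the triangle inequality. For a non-constant sequence valued in $\{0,1\}$, the term at the first index with $Q_l\neq Q_{-\infty}$ equals $2$. Thus \eqref{eq:cut} holds for sequences valued in $\{0,1\}$. The general case follows by integration, since
\[
|y-y'|=c_V\int_{|\omega|=1}\int_\R\big|\mathbf 1_{\<y,\omega\>>b}-\mathbf 1_{\<y',\omega\>>b}\big|\dd b\dd\omega
\]
for a constant $c_V>0$.

If $\mu$ is supported on $\Z$, we take $Q_l=\mu((-\infty,l])$. Then \eqref{eq:cut} reads
\[
F_\mu(j+1)+|\mu|(\R)-F_\mu(j)\ge2|\mu(\R)|.
\]
Summing over $j$ and rescaling proves \eqref{eq:slope} when $s$, $t$ and the support of $\mu$ lie in a grid $h\Z$. Rounding a general $\mu$ to this grid preserves $\mu(\R)$, does not increase $|\mu|(\R)$, and changes $F_\mu$ by at most $2h|\mu|(\R)$. Rounding also $s$ and $t$, and using \eqref{eq:lip}, we obtain \eqref{eq:slope} as $h\to0$.

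Now let $\mu$ be valued in $C_\theta$, with $|\mu|(\R)=1$, and set $\rho=|\mu(\R)|\ge\cos\theta$. If $\rho\ge1/2$, then $F_\mu$ is non-decreasing. Otherwise we add $(1-2\rho)$ times the inequality $F_\mu(s)\le s$ to the inequality $F_\mu(s)\le F_\mu(t)+(1-2\rho)(t-s)$. Since $\rho t\le F_\mu(t)$, this gives
\[
2(1-\rho)F_\mu(s)\le F_\mu(t)+(1-2\rho)t\le\frac{1-\rho}{\rho}F_\mu(t).
\]
Hence $F_\mu(s)\le F_\mu(t)/(2\cos\theta)$.

Finally, let $\omega_{1},\omega_{-1}\in S$ form the angle $2\theta$, and take $\mu=\sum_{l=1}^{K}\omega_{(-1)^l}\delta_l$. Then $F_\mu(1)=K$ and $F_\mu(2)=2+2(K-1)\cos\theta$. Lemma \ref{lem:atomic} gives the case of equality as $K\to\infty$.
\end{proof}

For Pauli's lift, \eqref{eq:slope} shows that $F_\mu$ increases with slope at least $(\sqrt2-1)|\mu|(\R)$, for every compactly supported trace. By Theorem \ref{thm:sharp}, a shift test on a single trace therefore cannot reveal the local minima which the same balanced misfit can have on seismograms.

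\section{Application to the design of misfits for FWI}\label{sec:fwi}

\subsection{Choice of the lift}

Among self-dual cones, the one selected in \cite{TMM} is optimal.

\begin{corollary}
Let $d\ge2$ and $\dim V\ge2$. Assume that the closed convex cone $C$ generated by the range of $L$ is self-dual. Then $\Gamma_d(L)\ge\sqrt{32/27}$, with equality if and only if $C$ is a Lorentz cone, that is, a circular cone of half-aperture $\pi/4$.
\end{corollary}

\begin{proof}
The vectors $w_i$ in \eqref{eq:contact} have non-negative scalar products, so $\theta<\pi/2$. Passing to dual cones in $C\subset C_\theta$ gives $C_{\pi/2-\theta}\subset C\subset C_\theta$. Thus $\theta\ge\pi/4$, with equality exactly when $C=C_{\pi/4}$. We conclude by Theorem \ref{thm:sharp} and the strict monotonicity of $\gamma$.
\end{proof}

Self-duality alone gives no upper bound. The lift $v\mapsto v\otimes v$ on $\R^m$ generates the self-dual cone of positive semi-definite matrices. The closest point in \eqref{eq:contact} is $\Id/m$, so $\cos\theta=1/\sqrt m$. For $d\ge2$ the constant is $(6\sqrt3-9)^{1/2}\approx1.180$ for three-component data, and it is equivalent to $\sqrt m/2$ as $m\to\infty$.

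A smaller constant requires a narrower cone. Consider $L(v)=(v,\kappa|v|)$ with $\kappa>0$. Then $\tan\theta=1/\kappa$, and opposite polarities form the angle $2\theta$. By Theorem \ref{thm:1d}, $\Gamma_1(L)=1$ if and only if $\kappa\ge1/\sqrt3$. For $d\ge2$, the constant is approximately $1.270$, $1.089$ and $1.022$ for $\kappa=1/\sqrt3$, $1$ and $2$ respectively. Expanding \eqref{eq:gamma} for large $\kappa$ gives
\[
\Gamma_d(L)=1+\Big(\frac32-\sqrt2\Big)\kappa^{-2}+O(\kappa^{-4}).
\]
The price is a larger weight on the component $|v|$, which ignores the polarity and in which the mass imbalance was observed to concentrate \cite[Section 5.4]{TMM}.

\subsection{Calibration of $\lambda$}

For $\Tc_{1,1}^\lambda$, Theorem \ref{thm:unbal} shows that a guarantee valid for all signals requires $\lambda$ to be comparable with the recording time, however short the wavelength. The Marmousi experiment of \cite{TMM} uses Pauli's lift with $\lambda\approx T/100$ for this misfit. At $\lambda=T/100$ the constant lies between $35.3$ and $35.9$, against $1.089$ for $\lambda\ge T/2$. These are worst case values for the continuous model, and they do not describe the particular data of that experiment.

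\section{Conclusions}

For data in two or more variables, the worst loss of monotonicity of balanced lifted $L^1$ transport under time shifts depends on a single angle, through \eqref{eq:gamma}. For Pauli's lift the barriers are below nine percent, uniformly in the signal and in the number of receivers. This bound cannot be lowered by another lift generating a self-dual cone of dimension at least two, nor by either of the two penalizations of the mass imbalance.

The results concern shifts and one-signed delays of the data, and not the full dependence of the FWI objective on the velocity model. The extremal signals have several separated scales, and we do not claim that they solve a wave equation. The sharp constants for band-limited signals and for the operator norm remain open.

\end{document}
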